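\documentclass[twoside,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\pen}{\mathfrak{p}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Of}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ocW}{\overline{\mathcal{W}}}
\newcommand{\up}{\underline{p}}

\title{Strong Nash equilibrium analysis for a carbon auction\\ coupled with an electricity market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
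\maketitle

\begin{abstract}
In this paper, we study the strong Nash equilibria of the game of Bossy, Ma\"izi and Pourtallier, in which single-unit electricity producers buy CO$_2$ allowances at an auction and then compete for market share. We work with step bids, under the design assumption of these authors. For an inelastic demand, a large penalty and generic data, we prove that all strong equilibria give the same explicit market shares, and that one exists if and only if two explicit conditions hold. The equilibrium shares form a least-cost dispatch for some carbon tax, but the emissions stay strictly below the cap. For an arbitrary demand, a strong equilibrium exists as soon as the production cost is a decreasing, strictly convex function of the emission rate and the penalty exceeds every fuel-switching price. Convexity cannot be dropped.

\medskip
AMS 2020 Subject Classifications 91A80, 91B26, 91B76.
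\end{abstract}

\section{Introduction}

The purpose of this paper is to find out who produces, and how much CO$_2$ is released, when electricity producers who care about market share can coordinate their bids for emission allowances. We use the model of Bossy, Ma\"izi and Pourtallier \cite{BMP}. Each producer buys allowances at a uniform price auction, pays a penalty on uncovered emissions, and sells as much electricity as it can without asking less than its marginal cost.

On the electricity market alone, this model has a remarkable property: all Nash equilibria give the same market shares \cite[Proposition 3.2]{BMP}. On the coupled markets, the analysis of \cite{BMP} concerns the carbon price. Strong equilibria, from which no coalition gains by deviating, are used there to bound this price from above, but neither their existence nor their shares are examined. We ask the following question. \emph{Does the uniqueness of the shares carry over to the strong equilibria of the coupled game?}

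We show that it does under the design assumption of \cite{BMP}, when bids are step functions, demand is inelastic, the penalty is large and the data are generic (Theorem~\ref{thm:main}). The shares are computed as if the allowances were handed out from the cleanest producer upwards, each one covering its whole capacity \emph{whether or not this capacity runs}. Idle clean capacity therefore tightens the cap, and the emissions are strictly below the quantity auctioned. The reduced emission level is nevertheless reached at least cost. This efficiency does not come from the grand coalition: with an inelastic demand the shares have a constant sum, so every way of meeting demand is Pareto optimal for the producers. Under the same assumptions we determine exactly when a strong equilibrium exists.

The closest work besides \cite{BMP} is the note \cite{BMPnote}, which announces one Nash equilibrium for a variant without purchase limits. For price takers, the cost efficiency of permit markets goes back to \cite{Montgomery}. The idea that firms may hold permits in order to hurt their rivals is known for profit maximizers (see \cite{SalopScheffman,MisiolekElder}, and \cite{Hintermann} on excess holdings in the EU ETS). So is the fact that externalities between bidders can destroy coalitional stability \cite{JehielMoldovanu}. Welfare bounds for carbon auctions, such as \cite{GIL}, take the value of allowances to each bidder as given, whereas here it is set by the electricity market. Our equilibrium bids use the familiar device of steep demand schedules in share auctions \cite{Wilson,BackZender}, and convexity plays for us the role of single-peakedness in \cite{Black}. To our knowledge, no earlier result gives the existence, the shares or the emissions of strong equilibria in the coupled game.

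Section~\ref{sec:rules} sets out the rules of the two markets. The main result is stated in Section~\ref{sec:result} and proved in Sections~\ref{sec:deviations} and~\ref{sec:strategy}. Section~\ref{sec:elastic} gives an existence result and a stability estimate for elastic demand.

\section{Coupled markets mechanism}\label{sec:rules}

Producer $j\in\{1,\dots,J\}$ operates one unit, with capacity $\kappa_j>0$, marginal production cost $c_j\ge0$ and emission rate $e_j>0$. The pairs $(c_j,e_j)$ are distinct. We label the producers from the cleanest to the dirtiest,
\[
e_1\le e_2\le\dots\le e_J,
\]
equal rates being sorted by increasing cost. At carbon price $t$, the marginal cost of producer $j$ is
\[
\ell_j(t)=c_j+e_jt .
\]

\subsection{Electricity market}

The demand $p\mapsto D(p)$ is non-increasing and left continuous, with $D(0)>0$. We describe the asks of producer $j$ by its offer function $p\mapsto\Of_j(p)\in[0,\kappa_j]$, which is non-decreasing and right continuous. Let $\up=\inf\{p>0;\ \sum_j\Of_j(p)>D(p)\}$, where $\inf\emptyset$ is a loss of load cost that exceeds all marginal costs. The clearing rule of \cite{BMP} gives quantities sold, or \emph{shares}, that satisfy
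\begin{equation}\label{eq:clearing}
\Of_j(\up^-)\le\varphi_j\le\Of_j(\up),\qquad \sum_j\varphi_j=\min\Big\{D(\up),\sum_j\Of_j(\up)\Big\}.
\end{equation}
We use three direct consequences of \eqref{eq:clearing}, valid for any price $p$ below the loss of load cost.
\begin{itemize}
\item[(M1)] If $\sum_j\Of_j(p)\le D(p)$, then $\varphi_j\ge\Of_j(p)$ for all $j$.
\item[(M2)] If $\varphi_k<\Of_k(p)$ for some $k$, then $\varphi_j\le\Of_j(p)$ for all $j$, and $\sum_j\varphi_j\ge D(p)$.
\item[(M3)] If $\varphi_k>\Of_k(p^-)$ for some $k$, then $\varphi_j\ge\Of_j(p^-)$ for all $j$, and $\sum_j\varphi_j\le D(p)$.
\end{itemize}
We call producer $j$ a \emph{seller} if its share is positive, and \emph{saturated} if its share is $\kappa_j$.

\subsection{Carbon market}

A quantity $\Omega$ of allowances is auctioned. Uncovered emissions are charged at the penalty rate $\pen$, and producer $j$ may buy at most $\E_j=e_j\kappa_j$ allowances. Its bid is a function $A_j:[0,\pen]\to[0,\E_j]$, not necessarily monotone. We take the bids to be left continuous with finitely many steps, and we set $A_j(\pen^+)=0$. The carbon price is
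\[
\tau=\sup\Big\{t;\ \sum_jA_j(t)>\Omega\Big\},\qquad\sup\emptyset=0 .
\]
The allowances $\delta_j$ received by the producers satisfy\footnote{In the rationing formula printed in \cite{BMP}, the quantities $A_j(\tau^+)$ of the rationed bidders must be deducted from the remainder for the total to be $\Omega$. We read the formula in this way.}
\begin{equation}\label{eq:auction}
\min\{A_j(\tau),A_j(\tau^+)\}\le\delta_j\le A_j(\tau),\qquad\sum_j\delta_j\le\Omega .
\end{equation}
Nothing else is needed about the rationing rule of either market. All the bids that we construct are non-increasing, so the results also hold if only such bids are admitted.

\subsection{Coupling and coalitions}

After the auction, the capacity of producer $j$ whose marginal cost is at most $p$ is
\begin{equation}\label{eq:z}
z_j(p)=\begin{cases}
0,& p<\ell_j(\tau),\\
\delta_j/e_j,&\ell_j(\tau)\le p<\ell_j(\pen),\\
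\kappa_j,&p\ge\ell_j(\pen).
\end{cases}
\end{equation}
Selling at no loss means that $\Of_j\le z_j$. A strategy consists of a bid $A_j$ and of a rule that selects such an offer for each possible $z_j$. The rule $\Of_j=z_j$ is called \emph{offering at cost}. The payoff of a producer is its share.

\begin{definition}[Aumann \cite{Aumann}]\label{def:strong}
A strategy profile is a strong Nash equilibrium if no non-empty coalition can change its strategies, on either market or on both, so that each of its members obtains a strictly larger share.
\end{definition}

The proof of \cite[Lemma 3.12]{BMP} uses a more demanding notion, in which indifferent producers may join a deviation. We return to it in Proposition~\ref{prop:strict}.

\section{Strong Nash equilibrium analysis}

\subsection{Equilibrium shares on the coupled markets}\label{sec:result}

Let $\varphi_j(t)$ be the share of producer $j$ under a carbon tax $t$, that is, when each producer $k$ offers $\kappa_k$ at price $\ell_k(t)$. The willing to buy functions of \cite{BMP} are
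\[
\cW(t)=\sum_je_j\varphi_j(t),\qquad\ocW(t)=\sum_{j:\,\varphi_j(t)>0}\E_j .
\]
Our first assumption is Assumption 3.8 of \cite{BMP}.

\begin{assumption}\label{ass:design}{\bf On the cap.}
We have $\ocW(\pen)<\Omega<\cW(0)$, and every producer is a seller under some tax $t\in[0,\pen]$.
\end{assumption}

Let $i<j$. If $c_i<c_j$, we say that $i$ \emph{dominates} $j$: it is cheaper at every carbon price. If $c_i\ge c_j$, then $i$ is strictly cheaper than $j$ exactly when the carbon price exceeds the \emph{switching price}
\[
\theta_{ij}=\frac{c_i-c_j}{e_j-e_i}.
\]
We denote by $\theta$ the largest switching price, so that $\ell_1(t)<\dots<\ell_J(t)$ for $t>\theta$.

\begin{assumption}\label{ass:penalty}{\bf On the penalty.}
The penalty is so large that $\ell_J(\theta)<\ell_1(\pen)$.
\end{assumption}

This implies $\theta<\pen$. We fix $\theta'\in(\theta,\pen)$ such that $\pi_0:=\ell_J(\theta')<\ell_1(\pen)$. By \eqref{eq:z},
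\begin{equation}\label{eq:pi0}
z_j(\pi_0)=\delta_j/e_j\quad\text{for all $j$, whenever the carbon price is at most }\theta'.
\end{equation}

\begin{assumption}\label{ass:demand}{\bf On the demand.}
The demand equals a constant $d$ on $[0,\ell_J(\pen)]$.
\end{assumption}

\begin{assumption}\label{ass:generic}{\bf On the data.}
The costs $c_j$ are distinct, no three of the lines $\ell_j$ have a common point, and $\Omega$ is not one of the sums $\E_1+\dots+\E_j$.
\end{assumption}

\subsubsection*{A candidate for the shares}

The \emph{pivot} is the producer $r$ such that $\sum_{j<r}\E_j<\Omega\le\sum_{j\le r}\E_j$. Serving the cleanest producers first gives the allocation
\[
\delta^\star=(\E_1,\dots,\E_{r-1},\,e_rx,\,0,\dots,0),\qquad\text{where }x=\frac1{e_r}\Big(\Omega-\sum_{j<r}\E_j\Big).
\]
Under the tax $\pen>\theta$, the merit order is the order of the labels. As $\ocW(\pen)<\Omega$, no producer $j\ge r$ is then a seller, and (M2) gives
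\begin{equation}\label{eq:clean}
\sum_{j<r}\kappa_j\ge D(\ell_r(\pen)).
\end{equation}

Suppose now that the four assumptions hold, so that $0<x<\kappa_r$. Let $K_j$ be the total capacity of the producers that dominate $j$. They are saturated under any tax at which $j$ is a seller, and hence
\begin{equation}\label{eq:K}
K_j<d\quad\text{for all }j.
\end{equation}
We list the producers $1,\dots,r$ in the following order:
\begin{center}
those that dominate $r$; \quad then $r$; \quad then the other $i<r$, by increasing $\theta_{ir}$.
\end{center}
Going down this list, let each producer $j$ supply as much of the remaining demand as its covered capacity $\delta^\star_j/e_j$ permits. We call $u^\star$ the resulting shares, with $u^\star_j=0$ for $j>r$. In particular,
\[
u_r^\star=\min\{x,\,d-K_r\}>0 .
\]
By \eqref{eq:clean}, the demand is met and some producer $i<r$ is unsaturated. The first such producer in the list, denoted by $a$, comes after $r$. We set
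\[
\tau^\star=\theta_{ar},\qquad\bar c=\max\{c_j;\ u_j^\star>0\}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:design}--\ref{ass:generic} hold.
\begin{itemize}
\item[(i)] Every strong Nash equilibrium has the shares $u^\star$, and a carbon price at most $\tau^\star$.
\item[(ii)] A strong Nash equilibrium exists if and only if
\begin{gather}
\ell_j(\tau^\star)>\ell_r(\tau^\star)\quad\text{for all }j>r,\tag{C1}\label{C1}\\
\sum_{j:\,c_j<\bar c}e_ju_j^\star+\sum_{j:\,c_j\ge\bar c}\E_j\ \ge\ \Omega.\tag{C2}\label{C2}
\end{gather}
\item[(iii)] In that case, every $\tau<\tau^\star$ close enough to $\tau^\star$ is the carbon price of a strong Nash equilibrium with allocation $\delta^\star$.
\end{itemize}
\end{theorem}

Condition \eqref{C1} says that $u^\star$ follows the merit order of the tax $\tau^\star$. Condition \eqref{C2} says that the low-cost producers cannot secure spare allowances by letting the carbon price fall to zero.

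\begin{corollary}\label{cor:emissions}
Under Assumptions~\ref{ass:design}--\ref{ass:generic}, the emissions at every strong Nash equilibrium are
\[
\cW^\star=\Omega-\sum_{j<r}e_j(\kappa_j-u_j^\star)-e_r(x-u_r^\star)<\Omega ,
\]
and the equilibrium shares minimize the production cost $\sum_jc_jv_j$ among all $v\in\prod_j[0,\kappa_j]$ such that $\sum_jv_j=d$ and $\sum_je_jv_j\le\cW^\star$.
\end{corollary}

\begin{proof}
The formula follows from (i), and the inequality is strict because $u^\star_a<\kappa_a$. By the definition of $u^\star$ and \eqref{C1}, the producers strictly cheaper than $r$ at $\tau^\star$ are saturated, and those strictly more expensive sell nothing. So $u^\star$ minimizes $\sum_j(c_j+e_j\tau^\star)v_j$ subject to the capacities and to $\sum_jv_j=d$, which gives the second claim.
\end{proof}

\begin{example}\label{ex:four}
Take four producers with $e=(1,2,3,6)$, $c=(8,5,3,0)$ and $\kappa_j=5$, and let $d=5$, $\Omega=27$, $\pen=11$. The four assumptions hold. The cheapest way to meet the cap is $(0,0,1,4)$, and the price interval $[\tau^{\rm lower},\tau^{\rm higher}]$ of \cite{BMP} is the single point $1$. We find $r=3$, $x=4$, $a=2$ and $\tau^\star=2$, and \eqref{C1}--\eqref{C2} hold. Strong equilibria exist, and they all have the shares $(0,1,4,0)$. They emit $14$ units under a cap of $27$.
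\end{example}

\subsection{Deviations from a strong equilibrium}\label{sec:deviations}

In this section we fix a strong Nash equilibrium, with bids $A_j$, carbon price $\tau$ and shares $u$. Nothing is assumed about its offers. Assumptions~\ref{ass:design}--\ref{ass:generic} are in force, except that the first part of Lemma~\ref{lem:undercut} uses neither Assumption~\ref{ass:demand} nor Assumption~\ref{ass:generic}.

\subsubsection*{What a coalition can do on each market}

\begin{lemma}\label{lem:undercut}
Let the members of a non-empty set $S$ submit any bids, the other bids being unchanged, and compute the functions $z_k$ from the new outcome of the auction. Let $\pi\le\ell_J(\pen)$ be such that $z_j(\pi)>u_j$ for all $j\in S$. Then
\begin{equation}\label{eq:undercut}
\sum_k\min\{z_k(\pi),u_k\}\ge D(\pi).
\end{equation}
Under Assumption~\ref{ass:demand}, we have $\sum_ku_k=d$, and \eqref{eq:undercut} means that $z_k(\pi)\ge u_k$ for all $k$.
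\end{lemma}

\begin{proof}
Enlarge $S$ to $S'=\{k;\ z_k(\pi)>u_k\}$. The added members keep their equilibrium bids. Let each $k\in S'$ offer $u_k+\varepsilon\le z_k(\pi)$ at price $\pi$, and the rest of its capacity at a price above $\ell_J(\pen)$. A producer $k\notin S'$ offers at most $z_k(\pi)\le u_k$ at price $\pi$. If \eqref{eq:undercut} fails, then for small $\varepsilon>0$ the total offer at $\pi$ is at most $D(\pi)$. By (M1) every member of $S'$ gains, which is impossible.

Under Assumption~\ref{ass:demand} we have $\sum_ku_k\le d<\sum_k\kappa_k$, by \eqref{eq:clean}. Applying \eqref{eq:undercut} to the unsaturated producers, with $\pi=\ell_J(\pen)$, gives $\sum_ku_k\ge d$.
\end{proof}

\begin{lemma}\label{lem:auction}
Let $t\in(\tau,\pen)$ be a price near which all the bids $A_k$ are constant. For a coalition $S$, set
\[
G_S=\Omega-\sum_{k\notin S}A_k(t).
\]
\begin{itemize}
\item[(i)] If $\sum_{k\in S}\E_k\le G_S$, then $S$ can bring about a carbon price below $t$, with $\delta_k=\E_k$ for $k\in S$.
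\item[(ii)] If $\sum_{k\in S}e_ku_k<G_S<\sum_{k\in S}\E_k$ and no member is saturated, then $S$ can bring about the carbon price $t$, with $\delta_k>e_ku_k$ for $k\in S$ and $\delta_k=A_k(t)$ for $k\notin S$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $t>\tau$, the non-members bid at most $\Omega$ in total at every price above $t$.

$(i)$ Let each member bid $\E_k$ on $[0,t]$ and $0$ above. The total bid is at most $\Omega$ on $(t-\varepsilon,\pen]$ for some $\varepsilon>0$. So the price is below $t$, and by \eqref{eq:auction} the members are fully served.

$(ii)$ Choose $y_k\in(e_ku_k,\E_k)$ with $\sum_{k\in S}y_k=G_S$. Let each member bid $\E_k$ on $[0,t]$, $y_k$ on $(t,t+\varepsilon]$ and $0$ above, with $\varepsilon$ small. The price is then $t$. The lower bounds in \eqref{eq:auction} are $y_k$ for members and $A_k(t)$ for the others. They add up to $\Omega$, so they are attained.
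\end{proof}

\subsubsection*{Deviations of the clean producers}

Suppose that producer $j$ bids $\E_j$ at every price, and that the auction clears at $t$. Then either $t=\pen$ or $\delta_j=\E_j$. In both cases $z_j(\ell_j(t))=\kappa_j$.

\begin{lemma}\label{lem:clean}
\begin{itemize}
\item[(i)] We have $u_j=0$ for $j>r$, and $u_r\le x$. In particular $\sum_je_ju_j\le\Omega$.
\item[(ii)] Let $i<b$, where $i$ is unsaturated and $b$ is a seller. Then $i$ does not dominate $b$, we have $\tau\le\theta_{ib}$, and
\begin{equation}\label{eq:locked}
\E_i+\sum_{k\ne i}A_k(t)\le\Omega\qquad\text{for all }t\in(\theta_{ib},\pen].
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ Let $h$ be the largest label of a seller, and let $S$ be the set of unsaturated producers $j<h$. If $S$ is empty, then $\sum_{j<h}\kappa_j<d$, so $h<r$ by \eqref{eq:clean}. Otherwise, let each $j\in S$ bid $\E_j$ at every price, and let $t$ be the new carbon price. If $t>\theta$, then $\pi=\ell_{h-1}(t)$ gives $z_j(\pi)=\kappa_j$ on $S$ and $z_h(\pi)=0<u_h$, against Lemma~\ref{lem:undercut}. So $t\le\theta$, and $\delta_j=\E_j$ on $S$. By \eqref{eq:pi0} and Lemma~\ref{lem:undercut} with $\pi=\pi_0$, we have $\delta_k\ge e_ku_k$ for all $k$. Hence
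\[
\sum_{j<h}\E_j+e_hu_h\le\sum_k\delta_k\le\Omega ,
\]
which gives $h\le r$ and $u_r\le x$.

$(ii)$ Let $i$ alone bid $\E_i$ at every price. The new carbon price $t$ is at least $\tau$. Lemma~\ref{lem:undercut} with $\pi=\ell_i(t)$ gives $z_b(\pi)>0$, that is, $\ell_b(t)\le\ell_i(t)$. So $i$ does not dominate $b$, and $t\le\theta_{ib}$. Inequality \eqref{eq:locked} follows from the definition of $t$.
\end{proof}

\subsubsection*{Deviations of the dirty producers}

\begin{lemma}\label{lem:dirty}
We have $u_r=\min\{x,\,d-K_r\}$.
\end{lemma}

\begin{proof}
If $u_r>0$, the producers that dominate $r$ are saturated by Lemma~\ref{lem:clean}(ii). With Lemma~\ref{lem:clean}(i), this gives $u_r\le\min\{x,d-K_r\}$.

Suppose that the inequality is strict. Let the members of $S=\{r,\dots,J\}$ submit constant bids $y_j\in(e_ju_j,\E_j]$ with $\sum_{j\in S}y_j\le e_rx$. The total bid never exceeds $\Omega$, so the carbon price is $0$ and $\delta_j=y_j$ on $S$. Let $m$ be the member with the highest cost, and take $\pi=c_m$. Then $z_j(\pi)>u_j$ on $S$, while
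\[
\sum_k\min\{z_k(\pi),u_k\}\le u_r+\sum_{i<r:\ c_i<c_m}\kappa_i .
\]
If $m=r$, the right-hand side is $u_r+K_r<d$. If $m>r$, then $r$ and all the producers in the last sum dominate $m$, so the right-hand side is at most $K_m<d$, by \eqref{eq:K}. Both cases contradict \eqref{eq:undercut}.
\end{proof}

\subsubsection*{Mixed coalitions and the merit order}

As $u_r>0$, \eqref{eq:clean} shows that some producer $i<r$ is unsaturated. By Lemma~\ref{lem:clean}(ii) we may define
\begin{equation}\label{eq:tstar}
t^*=\min\{\theta_{ib};\ i<b,\ u_i<\kappa_i,\ u_b>0\},\qquad\text{and we have }\tau\le t^*\le\theta .
\end{equation}
The next lemma is the central step. Just above $t^*$, some clean producer can claim spare allowances but cannot move the price on its own. We show that a dirty producer who had been passed over would be able to move it, and that a profitable coalition would follow.

\begin{lemma}\label{lem:merit}
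If $j$ is unsaturated and $b'$ is a seller, then $\ell_j(t^*)\ge\ell_{b'}(t^*)$.
\end{lemma}

\begin{proof}
For $j\le b'$ this follows from \eqref{eq:tstar}. Suppose that $j>b'$ and $\ell_j(t^*)<\ell_{b'}(t^*)$. Let $(i,b)$ attain the minimum in \eqref{eq:tstar}. Choose $t\in(t^*,\theta')$, near which all bids are constant, so close to $t^*$ that $\ell_j(t)<\ell_{b'}(t)$. Since $e_j\ge e_{b'}$,
\begin{equation}\label{eq:cheap}
\ell_j<\ell_{b'}\ \text{ on }[0,t],\qquad\text{and moreover }\ell_i(t)<\ell_b(t).
\end{equation}
We apply Lemma~\ref{lem:auction} at $t$ to three coalitions.

\smallskip
$a)$ \emph{Producer $j$ alone.} If $\E_j\le G_{\{j\}}$, then $j$ can obtain $\E_j$ at some price $t'<t$. With $\pi=\ell_j(t')$ we get $z_{b'}(\pi)=0$, against Lemma~\ref{lem:undercut}. Therefore
\begin{equation}\label{eq:trigger}
\E_j+\sum_{k\ne j}A_k(t)>\Omega .
\end{equation}
Comparing with \eqref{eq:locked}, we see that $j\ne i$.

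\smallskip
$b)$ \emph{The pair $\{i,j\}$.} Write $G=G_{\{i,j\}}$. By \eqref{eq:trigger}, $G<\E_i+\E_j$. If $G>e_iu_i+e_ju_j$, we use Lemma~\ref{lem:auction}(ii) and take $\pi=\max\{\ell_i(t),\ell_j(t)\}$. By \eqref{eq:cheap}, $z_b(\pi)=0$ or $z_{b'}(\pi)=0$, against Lemma~\ref{lem:undercut}. Therefore
\[
G\le e_iu_i+e_ju_j<\E_i+e_ju_j .
\]
Now $G\ge\E_i+A_j(t)$ by \eqref{eq:locked}, and $G\ge\Omega-\sum_{k\ne i,j}\E_k$ by definition. It follows that
\begin{equation}\label{eq:short}
A_j(t)<e_ju_j\qquad\text{and}\qquad\Omega<\sum_{k\ne j}\E_k+e_ju_j .
\end{equation}

\smallskip
$c)$ \emph{The set $S$ of all unsaturated producers other than $j$.} It contains $i$, and every non-member $k\neq j$ has $e_ku_k=\E_k$.

If $\sum_{k\in S}\E_k\le G_S$, the members can obtain $\delta_k=\E_k$ at a price below $t$. By the second inequality in \eqref{eq:short}, the others then hold less than $\sum_{k\notin S}e_ku_k$ in total.

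If $\sum_{k\in S}\E_k>G_S$, the first inequality in \eqref{eq:short} and Lemma~\ref{lem:clean}(i) give
\[
G_S>\Omega-\sum_{k\notin S}e_ku_k\ge\sum_{k\in S}e_ku_k .
\]
So Lemma~\ref{lem:auction}(ii) applies, and it leaves $j$ with $\delta_j=A_j(t)<e_ju_j$.

In both cases the new carbon price is below $\theta'$, every member has $\delta_k>e_ku_k$, and some other producer has $\delta_k<e_ku_k$. By \eqref{eq:pi0}, this contradicts Lemma~\ref{lem:undercut} with $\pi=\pi_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and of the necessity in (ii)]
By Lemma~\ref{lem:dirty}, producer $r$ is an unsaturated seller. So by Lemma~\ref{lem:merit}, the producers strictly cheaper than $r$ at $t^*$ are saturated, and those strictly more expensive sell nothing. If $(i,b)$ attains the minimum in \eqref{eq:tstar}, then
\[
\ell_b(t^*)\le\ell_r(t^*)\le\ell_i(t^*)=\ell_b(t^*).
\]
Since $i<b\le r$ and no three lines meet, we get $b=r$ and $t^*=\theta_{ir}$.

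Consider the list that defines $u^\star$. The producers other than $r$ that precede $i$ are saturated, and those that follow $i$ sell nothing, as do the producers $j>r$. Moreover $u_r=u_r^\star$ and $\sum_ku_k=d$. Hence $u=u^\star$, $i=a$ and $\tau\le t^*=\tau^\star$. This proves (i).

A producer $j>r$ is unsaturated, so $\ell_j(\tau^\star)\ge\ell_r(\tau^\star)$. Equality would make $\ell_a,\ell_r,\ell_j$ meet, and \eqref{C1} follows.

Suppose that \eqref{C2} fails, and let $S$ be the set of unsaturated producers with $c_j<\bar c$. Then $\sum_{j\in S}e_ju_j+\sum_{j\notin S}\E_j<\Omega$, and $S$ is not empty since $\sum_j\E_j>\Omega$. With constant bids slightly above $e_ju_j$, the members obtain these quantities at carbon price $0$. Taking $\pi=\max_{j\in S}c_j<\bar c$ contradicts Lemma~\ref{lem:undercut}.
\end{proof}

\subsection{An equilibrium strategy}\label{sec:strategy}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii) and of the sufficiency in (ii)]
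Assume \eqref{C1} and \eqref{C2}. Let $\tau\in(0,\tau^\star)$ be such that $[\tau,\tau^\star)$ contains no switching price. Let every producer offer at cost and bid
\[
A_j(t)=\begin{cases}\E_j,&t\le\tau,\\ \delta_j^\star,&t>\tau.\end{cases}
\]
By \eqref{eq:auction}, the auction clears at $\tau$ with the allocation $\delta^\star$.

Let $P$ be the set of producers other than $r$ that precede $a$ in the list. At $\tau^\star$, the producers of $P$ are strictly cheaper than $r$, and $a$ is tied with $r$. By the order of the list and \eqref{C1}, all the others are strictly more expensive. On $[\tau,\tau^\star)$ the merit order is therefore $P$, then $r$, then $a$, then the others. Uncovered capacity costs more than $\pi_0$, so the shares are $u^\star$. The saturated producers are exactly those of $P$.

Suppose that a coalition $S$ deviates, and obtains a carbon price $t$, an allocation $\delta$ and shares $v$ with $v_j>u_j^\star$ on $S$. Then $S\cap P=\emptyset$. Since $\sum_jv_j\le d$, some $b\notin S$ has $v_b<u_b^\star$, and $b\in P\cup\{r,a\}$. This producer offers at least $u^\star_b$ at price $\ell_b(t)$, because either $t=\pen$ or $\delta_b\ge\delta_b^\star$. By (M2),
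\begin{equation}\label{eq:members}
v_j\le z_j(\ell_b(t)),\quad\text{and hence}\quad\ell_j(t)\le\ell_b(t),\qquad\text{for all }j\in S.
\end{equation}
Observe also that
\begin{equation}\label{eq:raise}
t>\tau\ \Longrightarrow\ S\text{ contains some }j\ge r .
\end{equation}
Indeed, the price can rise only if a member bids more than $\delta_j^\star$, which the purchase limit forbids for $j<r$.

\smallskip
\emph{Case $t>\tau^\star$.} At such a price, $r$ is strictly more expensive than all of $P\cup\{a\}$, and every $j>r$ is strictly more expensive than $r$. The member given by \eqref{eq:raise} violates \eqref{eq:members}.

\smallskip
\emph{Case $\tau\le t\le\tau^\star$.} By the merit order, \eqref{eq:members} leaves two possibilities. The first is $S=\{a\}$, $b=r$ and $t=\tau^\star$, which \eqref{eq:raise} excludes. The second is $S=\{r\}$ and $b=a$. Then $u_a^\star>0$, so $u_r^\star=x$. Every $k\neq r$ holds at least $\delta_k^\star$, so $\delta_r\le e_rx$. By \eqref{eq:members} and \eqref{eq:pi0}, $v_r\le z_r(\pi_0)\le x$, a contradiction.

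\smallskip
\emph{Case $t<\tau$.} Every non-member receives $\E_k$. By \eqref{eq:members} and \eqref{eq:pi0}, every member has $\delta_j\ge e_jv_j>e_ju_j^\star$. Next, for $j\in S$, the affine function $\ell_j-\ell_b$ is non-positive at $t$ and non-negative at $\tau^\star>t$. It is thus non-positive at $0$, and $c_j<c_b\le\bar c$ since the costs are distinct. Hence
\[
\Omega\ge\sum_k\delta_k>\sum_{j\in S}e_ju_j^\star+\sum_{k\notin S}\E_k\ge\sum_{j:\,c_j<\bar c}e_ju_j^\star+\sum_{j:\,c_j\ge\bar c}\E_j,
\]
which contradicts \eqref{C2}.
\end{proof}

The next proposition explains our choice of Definition~\ref{def:strong}. Its hypothesis holds, for instance, whenever the purchase limits of any $J-1$ producers add up to at least $\Omega$, as in Example~\ref{ex:four}.

\begin{proposition}\label{prop:strict}
Let Assumptions~\ref{ass:design}--\ref{ass:generic} hold, and suppose that $\sum_{j\ne r}\E_j+e_ru_r^\star>\Omega$. Then from every strategy profile, some coalition can deviate so that no member loses and at least one gains.
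\end{proposition}

\begin{proof}
We may assume that the profile is a strong Nash equilibrium, with shares $u^\star$. Let all unsaturated producers $j\ne r$ bid $\E_j$ at every price, and let $t$ be the new carbon price. If $t>\theta$, take $\pi=\ell_{r-1}(t)$, so that $z_r(\pi)=0$. If $t\le\theta$, take $\pi=\pi_0$; by hypothesis, one of the remaining producers has $\delta_k<e_ku_k^\star$. In both cases \eqref{eq:undercut} fails. The offers used in the proof of Lemma~\ref{lem:undercut} then make every producer with $z_k(\pi)>u_k^\star$ gain. This includes all unsaturated $j<r$, and $a$ in particular. The producers $j>r$ had no share to lose.
\end{proof}

\subsection{Elastic demand}\label{sec:elastic}

We now drop Assumptions~\ref{ass:demand} and~\ref{ass:generic}, and consider fleets in which a cleaner unit always has a higher cost: $c_1>\dots>c_J$. The next two results are proved in Appendix~\ref{app}.

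\begin{theorem}\label{thm:convex}
Suppose that $c_1>\dots>c_J$, that $\ocW(\pen)<\Omega<\cW(0)$, and that
\begin{equation}\label{eq:convex}
\pen>\theta_{12}>\theta_{23}>\dots>\theta_{J-1,J}.
\end{equation}
Then, whatever the demand, the constant bids $A_j\equiv\delta_j^\star$ with offers at cost form a strong Nash equilibrium.
\end{theorem}

The inequalities between switching prices in \eqref{eq:convex} say that the points $(e_j,c_j)$ lie on a strictly convex curve. Any three technologies that strictly violate convexity give a market with no strong equilibrium.

\begin{example}
Let $J=3$, $c_1>c_2>c_3$ and $\theta_{12}<\theta_{23}$, so that $\theta_{13}<\theta_{23}$. Take $\kappa_j=1$, a constant demand $d=2$ and a penalty that satisfies Assumption~\ref{ass:penalty}. Assumption~\ref{ass:design} reads $e_1+e_2<\Omega<e_2+e_3$, and Assumption~\ref{ass:generic} then holds. We find $r=3$, $u^\star=(1,1-x,x)$ and $\bar c=c_1$. The left-hand side of \eqref{C2} equals $\Omega-e_2x$. So no admissible cap gives a strong Nash equilibrium.
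\end{example}

The uniqueness of the shares is stable under a small elasticity.

\begin{proposition}\label{prop:stable}
Let Assumptions~\ref{ass:design} and~\ref{ass:penalty} hold, with $c_1>\dots>c_J$. Set
\[
d=D(\ell_J(\pen)),\qquad\eta=D(0)-d,\qquad V_h=\sum_{j\ge h}\delta_j^\star/e_j .
\]
Then the shares $u$ of every strong Nash equilibrium satisfy, for all $h$,
\[
-\Big(\frac{e_J}{e_h}-1\Big)\eta\ \le\ \sum_{j\ge h}u_j-\min\{V_h,d\}\ \le\ \eta .
\]
\end{proposition}

For $\eta=0$ this gives a simple picture of such fleets. Stack the capacities from the cleanest upwards, and cut the stack where its potential emissions reach $\Omega$. The demand is served by the top $d$ units below the cut. The values of the costs play no part in this rule.

\begin{remark}
Some restriction on the demand is needed for uniqueness. Suppose that $D(\ell_j(\pen))=0$ for all $j$, and take constant bids $y_j\le e_j\varphi_j(0)$ with sum $\Omega$, and offers at cost. Each producer sells $y_j/e_j$. Only covered capacity can be sold, and only at a carbon price below $\pen$, where no coalition can enlarge its total allocation. All these profiles are strong Nash equilibria.
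\end{remark}

\begin{remark}
We have not used the price bounds of \cite{BMP}. The profile of Theorem~\ref{thm:convex} clears at carbon price $0$, so the lower bound of \cite[Lemma 3.10]{BMP} does not hold for it. Against constant bids that exhaust the cap, a producer cannot enlarge its allocation at any price below $\pen$.
\end{remark}

\section{Conclusion}

For an inelastic demand, a large penalty and generic data, the uniqueness of the shares found in \cite{BMP} on the electricity market extends to the strong equilibria of the coupled game. These equilibria exist exactly under \eqref{C1}--\eqref{C2}. When they exist, the auction leads to a least-cost dispatch for a cap that is stricter than the one announced, because clean capacity absorbs allowances even when it does not run. The emissions can then be read from the data by Corollary~\ref{cor:emissions}.

For an elastic demand we have obtained existence for convex fleets and a stability estimate, but not a full description.  We have not treated producers that own several units, nor a single auction that serves many delivery periods.

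\appendix
\section{Appendix}\label{app}

\subsection{Proof of Theorem~\ref{thm:convex}}

By \eqref{eq:convex} we have $\theta=\theta_{12}<\pen$, so \eqref{eq:clean} holds. Strict convexity gives
\begin{equation}\label{eq:peak}
\ell_b(t)<\max\{\ell_i(t),\ell_j(t)\}\qquad\text{for all }i<b<j\text{ and all }t .
\end{equation}
As long as all producers $k<r$ follow the profile, they offer their whole capacity at prices below $\ell_r(\pen)$. By (M3) and \eqref{eq:clean}, we then have
\begin{equation}\label{eq:covered}
\varphi_j\le z_j(\ell_r(\pen)^-)\le\delta_j/e_j\qquad\text{for }j\ge r,
\end{equation}
and the middle term vanishes if the carbon price is $\pen$. The profile itself clears at price $0$ with allocation $\delta^\star$, so its shares satisfy $e_ju_j\le\delta_j^\star$ for all $j$.

Suppose that a coalition $S$ obtains a carbon price $t$, an allocation $\delta$ and shares $v$ with $v_j>u_j$ on $S$.

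\medskip\noindent
{\bf We first suppose that $e_ju_j=\delta_j^\star$ for all $j\in S$.} Members are unsaturated, so $S\subset\{r,\dots,J\}$. By \eqref{eq:covered}, $t<\pen$ and $\delta_j\ge e_jv_j>\delta_j^\star$ on $S$. Non-members receive $\delta_k^\star$. The total exceeds $\Omega$, which is impossible.

\medskip\noindent
{\bf We now suppose that $e_iu_i<\delta_i^\star$ for some $i\in S$.} Applying (M2) at price $c_i$ before the deviation, we get $\sum_ku_k\ge D(c_i)$, and $u_k=0$ for $k<i$. Applying (M3) at price $c_i$ after the deviation, we get $\sum_kv_k\le D(c_i)$. So some $b\notin S$ has $v_b<u_b$, and $i<b\le r$.

Producer $b$ offers at least $u_b$ at price $\ell_b(t)$. By (M2), $\ell_j(t)\le\ell_b(t)$ for all $j\in S$. For $j=i$ this forces $t>0$, since $c_i>c_b$. Hence some member $j$ bids more than $\delta_j^\star$, so that $j\ge r$, and $j>b$ because $b\notin S$. The triple $i<b<j$ contradicts \eqref{eq:peak}. \qed

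\subsection{Proof of Proposition~\ref{prop:stable}}

Write $U_h=\sum_{j\ge h}u_j$ and $Q_h=\sum_{j<h}\kappa_j$, so that $V_h=\max\{V_1-Q_h,0\}$. We have $U_1\le d+\eta$, and $d\le V_1$ by \eqref{eq:clean}. Since $\delta^\star$ serves the lowest emission rates first, every outcome of the auction satisfies $\sum_k\delta_k/e_k\le V_1$.

\medskip\noindent
{\bf The upper bound.} As $U_h\le d+\eta$, it suffices to show that $U_h\le V_h+\eta$, and we may assume that $U_h>\eta$. Let $S$ be the set of unsaturated producers $j<h$. If $S$ is empty, then $U_h=U_1-Q_h\le V_1-Q_h+\eta$.

Otherwise, let each $j\in S$ bid $\E_j$ at every price, and let $t$ be the new carbon price. If $t>\theta$, then for $\pi=\ell_{h-1}(t)$ the left-hand side of \eqref{eq:undercut} is at most $U_1-U_h<d$, which is impossible. So $t\le\theta$, and \eqref{eq:undercut} with $\pi=\pi_0$ gives
\[
d\le\sum_k\delta_k/e_k-\sum_{j\in S}(\kappa_j-u_j)\le V_1-Q_h+U_1-U_h .
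\]
Again $U_h\le V_1-Q_h+\eta\le V_h+\eta$.

\medskip\noindent
{\bf The lower bound.} We may assume that $h\le r$ and $U_h<d$. We claim that
\begin{equation}\label{eq:tail}
\sum_{j\ge h}e_ju_j\ge\Omega-\sum_{j<h}\E_j=\sum_{j\ge h}\delta_j^\star .
\end{equation}
If not, some producers $j\ge h$ are unsaturated. With constant bids slightly above $e_ju_j$, they all obtain these quantities at carbon price $0$. For $\pi=c_h$, the left-hand side of \eqref{eq:undercut} is then at most $U_h<d$, which is impossible.

Summing by parts in \eqref{eq:tail} and using $U_j\le V_j+\eta$, we obtain
\[
0\le e_h(U_h-V_h)+\sum_{j>h}(e_j-e_{j-1})(U_j-V_j)\le e_h(U_h-V_h)+(e_J-e_h)\eta ,
\]
which gives the lower bound. \qed

\end{document}
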